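# Polynomially many scenarios certify resiliency to $k$ edge failures up to a polylogarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the demands that an undirected capacitated network with $n$ nodes and $m$ edges can serve, with free rerouting, after any $k$ edges fail. By definition, they are subject to $\binom mk$ or more failure scenarios. We prove that there is one list of polynomially many scenarios, chosen without knowing the demands, such that every single-commodity demand vector that survives the list survives all scenarios once the capacities are multiplied by $O(\log^3 n)$. Neither the bound on the list nor the factor depends on $k$. The same factor is achieved by testing the demands in a family of failure-free networks with $O(n)$ edges each, whose number is logarithmic in $m$ and in the range of the capacities. A single such network can be forced to lose a factor $\Omega(k)$, and a factor below $3/2-\varepsilon$ can require exponentially many scenarios. The main theorem is an existence result. Given a $\gamma$-approximation for two-terminal flow interdiction, we compute a list with factor $O(\gamma^2\log^6 n)$ in expected polynomial time. This yields a randomized $O(k^2\log^6 n)$-approximation for designing a resilient network from scratch, with continuous capacities, linear capacity costs and any explicitly given polytope of demands.

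*Keywords:* Network design; Network resiliency; Two-stage robust optimization; Contingency selection; Congestion approximators

## 1. Introduction

A network that must withstand concurrent edge failures has to be checked against a number of scenarios that grows exponentially with the number $k$ of failures. Matthews, Gounaris, and Kevrekidis (2019) examined two ways around this difficulty for single-commodity networks with many supply and demand nodes. They showed that affine decision rules, which give one compact linear program, are exact for $k=1$ but infeasible, under mild assumptions, for $k\ge2$. They then generated scenarios iteratively for a given demand vector and observed that few were needed. This leaves two questions. Does resiliency to many failures have a compact description with a guarantee? And does a network have a small set of scenarios that matter, whatever the demands turn out to be?

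The second question is familiar in power systems, where one searches for umbrella constraints or screens contingencies (Ardakani & Bouffard, 2013; Kaplunovich & Turitsyn, 2016). That work concerns flows that obey Kirchhoff's laws. For free rerouting, much of the theory concerns one source and one sink. Brightwell, Oriolo, and Shepherd (2001) studied resilient capacity reservation in this setting. Ahi, Choudhary, Pande, Pushpraj, and Saggi (2025) found small families of flows that handle one failure in unit-capacity networks. Finding the worst $k$ failures is the flow interdiction problem, which is NP-hard (Wood, 1993) and not much easier to approximate than densest subgraph (Chestnut & Zenklusen, 2017).

The usual way to eliminate the failures is to truncate the capacities (Burch et al., 2003; Cong & Tian, 2026). Chuzhoy, Makarychev, Vijayaraghavan, and Zhou (2016) give an $O(k)$-approximation for two terminals. For the corresponding sparsest cut problem with many terminal pairs, their algorithms either enumerate all scenarios or increase $k$ by a logarithmic factor.

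Without failures, Räcke (2002, 2008) showed that a few trees describe all routable demands within a polylogarithmic factor. His trees have been applied to survivable design, with losses that grow with the number of failures (Chen, Laekhanukit, Liao, & Zhang, 2022; Chekuri & Jain, 2024). Convexity alone, through the theorem of John (1948), selects $O(n^2)$ scenarios that describe the resilient demands within a factor $\sqrt n$. We know of no earlier description of polynomial size whose factor is polylogarithmic for every $k$.

In this paper, we give such a description for undirected networks. Our contributions are the following.

1. We prove that polynomially many scenarios, or a small family of sparse failure-free networks, describe all resilient demand vectors within a factor $O(\log^3 n)$, for every $k$ (Theorem 1). The same scenarios serve all multi-commodity demands within a factor $O(\log^4 n)$.
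2. We show that some loss is unavoidable for short lists, and that one failure-free network does not suffice (Propositions 1 and 2).
3. We reduce the computation of a list with factor $O(\gamma^2\log^6 n)$ to polynomially many calls of a $\gamma$-approximation for two-terminal interdiction (Theorem 2).
4. We obtain an approximation algorithm for continuous capacity design under both edge failures and uncertain demands, with $k$ part of the input (Theorem 3).

The outer structure of our proof, random nested partitions followed by the minimax theorem, comes from Alon, Karp, Peleg, and West (1995), Bartal (1996) and Räcke (2008). Partitions by randomly drawn cuts also appear in Makarychev and Shan (2021). The new difficulty is that the intersection of two vulnerable node sets may have more than $k$ large boundary edges, and then it need not be vulnerable itself. Lemmas 2 and 3 overcome this without any loss in $k$.

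Section 2 defines the problem and proves the two limitations. Section 3 proves the main theorem, and Section 4 makes it algorithmic. Section 5 treats network design, and Section 6 concludes.

## 2. Problem definition

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges and capacities $x_e>0$. Parallel edges are allowed. We write $\delta S$ for the set of edges with exactly one end in $S\subseteq V$, and $E[S]$ for the set of edges with both ends in $S$. A vector applied to a set denotes the sum of its entries over that set. Logarithms are to base two.

A *demand vector* is a vector $b\in\mathbb R^V$ with $b(V)=0$. For a network $H$, let $H(\delta S)$ be the capacity of the cut $S$, and let $R(H)$ be the set of demand vectors that can be routed in $H$. By the theorem of Gale (1957), $b\in R(H)$ if and only if $|b(S)|\le H(\delta S)$ for all $S$.

Fix $1\le k\le m$. A *scenario* is a set $F$ of at most $k$ edges. For a list $\mathcal L$ of scenarios, let $R_{\mathcal L}=\bigcap_{F\in\mathcal L}R(G-F)$. The set $R_k$ of *resilient* demand vectors is obtained by listing all scenarios.

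Let $F_S$ consist of the $k$ largest edges of $\delta S$, or of all of them if there are fewer, and put $\varphi(S)=x(\delta S\setminus F_S)$. Then

$$R_k=\{b:\ |b(S)|\le\varphi(S)\ \text{ for all } S\subseteq V\}.\tag{1}$$

The inequality for $S$ is implied by routability in the single scenario $F_S$. Note that $b\in\alpha R_k$ means that $b$ survives every scenario under the capacities $\alpha x$.

The main model of Matthews et al. (2019) also excludes scenarios that isolate a node with nonzero demand. We make no such exclusion. The two models agree when all such nodes have degree greater than $k$.

### 2.1. Short lists and single networks, and their limitations

One might hope for a short list that is almost exact, or for one failure-free network that is equivalent to $G$. Neither exists in general.

**Proposition 1.** *Let $0<\varepsilon<1/2$ and $k\ge2/\varepsilon$. There is a network with $2k+1$ nodes and $O(k^3)$ edges in which $R_{\mathcal L}\subseteq\alpha R_k$ and $|\mathcal L|<e^{\varepsilon^2k/2}$ imply $\alpha\ge3/2-\varepsilon$.*

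**Proof.** Take a hub and a set $N$ of $2k$ further nodes. Join each node of $N$ to the hub by a spoke of capacity $2k^2$. Join each two nodes of $N$ by $k$ parallel edges of capacity $1/k$.

For $F\in\mathcal L$, let $A_F$ be the set of nodes whose spokes fail. Put $s=(1+\varepsilon)k/2$. A uniformly random $k$-subset $S$ of $N$ has $|S\cap A_F|>s$ with probability at most $e^{-\varepsilon^2k/2}$ (Hoeffding, 1963). Hence some $S$ has $|S\cap A_F|\le s$ for all $F\in\mathcal L$. Give each node of this set the demand $t=2k-s-1$, and let the hub supply it.

Consider $F\in\mathcal L$ and $T\subseteq N$ with $j=|T\cap S|\ge1$. If $T\not\subseteq A_F$, a surviving spoke covers the demand of $T$. Otherwise $|T|\le k$ and $j\le s$, so the surviving capacity is at least
$$|T|(2k-|T|)-1\ge j(2k-j)-1\ge jt.$$
Thus $b\in R_{\mathcal L}$. Since $\varphi(S)=k^2$, we get $\alpha\ge t/k\ge3/2-\varepsilon$. □

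**Proposition 2.** *Let $k$ be a multiple of 8. There is a network with $2k$ nodes for which $R_k\subseteq R(H)\subseteq\alpha R_k$ implies $\alpha\ge k/16$. This holds even if $H$ may have additional nodes of demand zero.*

**Proof.** Take columns $\{u_i,v_i\}$ for $i=1,\dots,k$, and call an edge of capacity $k$ *heavy*. Join $u_i$ to $u_{i+1}$ by $k/2$ heavy edges, and likewise $v_i$ to $v_{i+1}$. Join $u_i$ to $v_i$ by one heavy edge and one edge of capacity 1.

The union of the first $i$ columns has $\varphi=0$. Hence no path of positive capacity in $H$ joins two different columns.

Let $3k/8<i\le5k/8$, and let $S$ separate $u_i$ from $v_i$. Consider the maximal run of consecutive columns that contains column $i$ and whose columns are all split by $S$. Each end of the run that is not an end of the network contributes $k/2$ heavy edges to $\delta S$.

- With two such ends, $\delta S$ has more than $k$ heavy edges.
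- With one, $|\delta S|\ge k/2+2\cdot 3k/8=5k/4$.
- With none, $|\delta S|\ge2k$.

In every case $\varphi(S)\ge k/4$, so sending $k/4$ units from $v_i$ to $u_i$ is a resilient demand.

These $k/4$ demands are routed in different components of $H$, so their sum $b$ lies in $R(H)$. For $S=\{u_1,\dots,u_k\}$ we have $b(S)=k^2/16$ and $\varphi(S)=k$. □

## 3. Describing the resilient demands

The example of Proposition 2 involves cuts with very different values of $\varphi$. We therefore use one network for each order of magnitude of $\varphi$. Let $U$ be the ratio of the largest capacity to the smallest.

**Theorem 1.** *For every $G$, $x$ and $k$ there are networks $H_1,\dots,H_L$ on $V$ with $O(n)$ edges each, where $L=O(\min\{\log(2mU),\,m\log(2m)\})$, and a list $\mathcal L$ of $O(n^3L)$ scenarios, such that*

$$R_k\ \subseteq\ R_{\mathcal L}\ \subseteq\ R(H_1)\cap\dots\cap R(H_L)\ \subseteq\ \alpha R_k,\qquad \alpha=O(\log^3n).\tag{2}$$

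*All implied constants are absolute.*

In particular, a linear program with $O(nL)$ variables and constraints describes $R_k$ within the factor $\alpha$.

### 3.1. Certificates

A *certificate* for $X\subseteq V$ is a partition of $V\setminus X$ into nonempty parts. Its *value* is the sum of $\varphi$ over the parts. If $b$ satisfies the inequalities (1) for these parts, then $|b(X)|$ is at most the value, because $b(V)=0$.

For $B\subseteq E$, put $r_B(S)=|\delta S\setminus B|$, and call $S$ *$B$-weak* if $r_B(S)\le k$. A $B$-weak set has $\varphi(S)\le x(\delta S\cap B)$. It remains weak if $B$ is enlarged, and its complement is also weak. Define
$$\tau(C)=\min\{x(B):\ V\setminus C\text{ is a union of }B\text{-weak sets}\}.$$

**Lemma 1.**

*(a) Any family of $B$-weak sets can be shrunk to a family of pairwise disjoint $B$-weak sets with the same union, using only set differences.*

*(b) Every set $C$ has a certificate of value at most $2\tau(C)$.*

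*(c) $\tau(C\cap C')\le\tau(C)+\tau(C')$.*

**Proof.** For (a), we use the standard uncrossing inequality for cuts. If two members $Y$ and $Z$ intersect, then
$$r_B(Y\setminus Z)+r_B(Z\setminus Y)\le r_B(Y)+r_B(Z)\le2k.$$
So one of the two differences is weak, say $Y\setminus Z$. Replacing $Y$ by it preserves the union and reduces the total size of the family.

For (b), apply (a) to a cover of $V\setminus C$. Each edge of $B$ then lies on the boundary of at most two parts. For (c), take the union of the two edge sets and of the two covers. □

### 3.2. Certifying all parts of a partition

Fix $\kappa>0$, and define truncated capacities
$$w_e=\min\{x_e,\ \kappa/(k+1)\}.$$
Call $S$ *thin* if $w(\delta S)<\kappa$, and *thick* otherwise. The boundary of a thin set has at most $k$ edges with $x_e\ge\kappa/(k+1)$. Therefore

$$\varphi(S)\le w(\delta S)\ \text{ for thin } S,\qquad\qquad w(\delta S)\le\varphi(S)+\kappa\ \text{ for all } S.\tag{3}$$

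The *atoms* of a family $\mathcal S$ of node sets are the classes of nodes that no member of $\mathcal S$ separates. The next lemma is the core of the proof.

**Lemma 2.** *Let $\varphi(S)\le\kappa$ for all $S\in\mathcal S$, and let $Q$ be a collection of $N\ge1$ atoms of $\mathcal S$. There are pairwise disjoint sets $C_X\supseteq X$, for $X\in Q$, each a union of atoms, such that*
$$\sum_{X\in Q}\tau(C_X)\le25\,\kappa N\log N.$$

**Proof.** For $N=1$, take $C_X=V$. Let $N\ge2$, and write $\nu(C)$ for the number of members of $Q$ inside $C$. We shall partition $V$ into *cells*, each a union of atoms, such that

$$\nu(C)\le N/2\ \text{ for each cell } C,\qquad\qquad\sum_C\nu(C)\,\tau(C)\le25\,\kappa N.\tag{4}$$

This suffices. Apply induction to the members of $Q$ in each cell, and intersect the resulting sets with that cell. By Lemma 1(c), the total is at most $25\kappa N+25\kappa N(\log N-1)$.

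*A greedy cover.* A *candidate* is a member of $\mathcal S$, or the complement of a member, with $\nu\le N/2$. Choose candidates $S_1,\dots,S_J$ greedily, each covering as many new members of $Q$ as possible, until no candidate covers a new member. Let $\nu_a$ be the number of members first covered by $S_a$. Then $N/2\ge\nu_1\ge\dots\ge\nu_J\ge1$ and $J\le N$.

Any two atoms are separated by a candidate, so at most one member of $Q$ remains uncovered. Our first cell is $V\setminus\bigcup_aS_a$. It has $\nu\le1$ and $\tau\le J\kappa$, so it contributes at most $\kappa N$ to (4).

*The other cells.* Fix an integer $t\ge0$ with $2^t\le J$. With all indices $a$ restricted to $1\le a\le J$, put
$$W=\bigcup_{a<2^t}S_a,\qquad\qquad B=\bigcup_{a<2^{t+1}}(\delta S_a\setminus F_{S_a}).$$
Then $x(B)\le2^{t+1}\kappa$, and every $S_a$ with $a<2^{t+1}$ is $B$-weak. We apply Lemma 1(a) twice.

- From the sets $S_a$ with $a<2^t$, we obtain a partition $\mathcal Z$ of $W$ into $B$-weak sets.
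- From the sets $S_a$ with $2^t\le a<2^{t+1}$, we obtain a family $\mathcal Y$ of disjoint $B$-weak sets with the same union as these sets.

The cells of stage $t$ are the sets $Y\setminus W$ for $Y\in\mathcal Y$. Each $Y$ lies inside a candidate, so the greedy rule gives $\nu(Y\setminus W)\le\nu_{2^t}$. The cells of all stages, together with the first cell, partition $V$.

We claim that

$$\sum_{Y\in\mathcal Y}\tau(Y\setminus W)\le6\,x(B).\tag{5}$$

Fix $Y\in\mathcal Y$. We cover the complement of $Y\setminus W$ by the set $V\setminus Y$ and by one further set for each $Z\in\mathcal Z$.

1. If $Y\cap Z$ is $B$-weak, we use $Y\cap Z$.
2. Otherwise, if $Y\setminus Z$ is $B$-weak, we use its complement.
3. Otherwise, we use $Z$ and call the pair $(Y,Z)$ *exceptional*.

All these sets are $B$-weak and disjoint from $Y\setminus W$, and together they cover its complement. Their boundaries meet $B$ only in
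$$B_Y=B\cap\Big(\delta Y\ \cup\bigcup_{Z\in\mathcal Z}(\delta Z\cap E[Y])\ \cup\bigcup_{(Y,Z)\text{ exceptional}}\delta Z\Big).$$
Hence they are $B_Y$-weak, and $\tau(Y\setminus W)\le x(B_Y)$.

For an exceptional pair,
$$2k+2\le r_B(Y\cap Z)+r_B(Y\setminus Z)=r_B(Y)+2\,\big|(\delta Z\cap E[Y])\setminus B\big|.$$
Since $r_B(Y)\le k$, more than $k/2$ edges of $\delta Z\setminus B$ lie inside $Y$. The set $\delta Z\setminus B$ has at most $k$ edges, and the members of $\mathcal Y$ are disjoint. So each $Z$ belongs to at most one exceptional pair.

Now sum $x(B_Y)$ over $Y$. The first of the three terms in $B_Y$ contributes at most $\sum_Yx(B\cap\delta Y)\le2x(B)$. Each of the other two contributes at most $\sum_Zx(B\cap\delta Z)\le2x(B)$. This proves (5).

Stage $t$ therefore contributes at most $12\kappa\,2^t\nu_{2^t}$ to (4). Since the $\nu_a$ are nonincreasing, $\sum_t2^t\nu_{2^t}\le2\sum_a\nu_a\le2N$. The stages contribute at most $24\kappa N$ in total, which proves (4). □

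For a partition $\mathcal P$ of $V$, write $w(\mathcal P)=\sum_{X\in\mathcal P}w(\delta X)$.

**Lemma 3.** *Let $\mathcal P$ be the partition into atoms of a family of sets with $\varphi\le\kappa$. The parts of $\mathcal P$ have certificates of total value at most $(2+50\log n)\,w(\mathcal P)$.*

**Proof.** For a thin atom $X$, use the certificate with the single part $V\setminus X$. By (3), its value is at most $w(\delta X)$.

If there are thick atoms, their number $N$ is at most $w(\mathcal P)/\kappa$. Apply Lemma 2 to them. The set $C_X$ consists of $X$ and some thin atoms. These thin atoms, together with the certificate for $C_X$ from Lemma 1(b), form a certificate for $X$. Because the sets $C_X$ are disjoint, each thin atom is used in this way at most once. The total value is at most $2w(\mathcal P)+50\kappa N\log N$. □

### 3.3. Certified trees

A *certified tree* is a tree $\mathcal T$ on the node set $V$, not necessarily a subgraph of $G$, with the following property. For each edge, one of the two sides obtained by deleting it has a specified certificate, and the capacity of the edge is the value of that certificate.

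Routing $b$ in a tree sends $|b(X)|$ units over the edge with side $X$. Hence $b\in R(\mathcal T)$ as soon as $b$ satisfies the inequalities (1) for the parts of the certificates. There are fewer than $n^2$ such inequalities.

We obtain certified trees from nested sequences of partitions that start with $\{V\}$ and end with the singletons. Number the nodes, and represent each part by its lowest-numbered node. If a part $X$ and the part containing it at the previous level have different representatives, join these two nodes by an edge.

Every node except the first receives exactly one edge to a lower-numbered node, at the level where it first becomes a representative. The result is therefore a tree. The nodes below the edge created for $X$ are exactly those of $X$. Certificates for the parts thus make it a certified tree.

**Lemma 4.** *Let $\mathcal F$ be a family of sets with $\varphi\le\kappa$, and let $p_S\ge0$ for $S\in\mathcal F$. There is a certified tree $\mathcal T$ with*
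$$\sum_{S\in\mathcal F}p_S\,\mathcal T(\delta S)\le\alpha_0\sum_{S\in\mathcal F}p_S\,w(\delta S),$$
*where $\alpha_0=O(\log^3n)$ depends only on $n$.*

**Proof.** We may assume that all weights are positive. Let $d(u,v)$ be the total weight of the sets that separate $u$ from $v$, and write $d_e$ for this distance between the ends of an edge $e$. The sum on the right is $\sum_ew_ed_e$. The sum on the left is the sum, over the tree edges, of capacity times distance.

Choose integers $i_0<i_1$ such that $2^{i_0}d(u,v)\le n^{-4}$ for all pairs and $2^{i_1}p_S\ge1$ for all $S$. In each round $i=i_0+1,\dots,i_1$, select every $S$ independently with probability $\min\{1,2^ip_S\}$. Let $\mathcal P_i$ be the partition into atoms of all sets selected up to round $i$, and let $\mathcal P_{i_0}=\{V\}$.

For $i>i_0$, a pair at distance $d$ is separated in $\mathcal P_i$ with probability at most $2^{i+1}d$. It stays together with probability at most $e^{-2^id}$. Consider the following two events.

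- (A) For all $i$, every pair with $2^id\ge4\ln n$ is separated in $\mathcal P_i$.
- (B) For all $i$, no pair with $2^id\le n^{-4}$ is separated in $\mathcal P_i$.

The partitions are nested, so for each pair only one value of $i$ has to be checked in each event. Hence both events hold except with probability $\binom n2\cdot3n^{-4}\le3/8$.

Next, define
$$\Phi=\sum_{e\in E}w_e\sum_{i:\ 2^id_e>n^{-4}}2^{-i}\,\mathbf 1[\mathcal P_i\text{ separates the ends of }e].$$
At most $4\log n+1$ values of $i$ satisfy $n^{-4}<2^id_e\le1$, and each contributes at most $2d_e$ to the expectation of the inner sum. The larger values of $i$ contribute at most $2d_e$ in total. By Markov's inequality, with probability at least $1/8$ the events (A) and (B) hold together with
$$\Phi\le(16\log n+8)\sum_ew_ed_e.$$
Fix such an outcome.

Build the tree from $\mathcal P_{i_0},\dots,\mathcal P_{i_1}$, followed by the singletons. Use the certificates of Lemma 3, and arbitrary certificates at the last level. The edges of the last level join nodes at distance zero, because every set is selected in round $i_1$.

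An edge created at level $i$ joins two nodes in one part of $\mathcal P_{i-1}$. By (A), their distance is at most $8\cdot2^{-i}\ln n$. By (B), $\sum_i2^{-i}w(\mathcal P_i)=2\Phi$. The left side of the claim is therefore at most
$$\sum_i8\cdot2^{-i}\ln n\,(2+50\log n)\,w(\mathcal P_i)=O(\log^2n)\,\Phi=O(\log^3n)\sum_ew_ed_e.\qquad\square$$

### 3.4. Full construction

We use the following sparsification theorem of de Carli Silva, Harvey, and Sato (2016), which extends that of Batson, Spielman, and Srivastava (2012). If $M=\sum_jM_j$ is a sum of positive semidefinite matrices of order $n'$, then there are $y_j\ge0$, only $O(n')$ of them nonzero, with $M\preceq\sum_jy_jM_j\preceq\frac32M$.

**Proof of Theorem 1.** We construct one network for the cuts with $\varphi=0$ and one for each positive scale.

*The zero scale.* Partition $V$ into the classes of nodes that no cut with at most $k$ edges separates. The complement of a class is a union of $\emptyset$-weak sets. By Lemma 1(b), each class has a certificate of value zero.

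Form the certified tree of the sequence consisting of $\{V\}$, the classes and the singletons. A set with $\varphi(S)=0$ is a union of classes, so it cuts only tree edges of capacity zero. This tree is our first network.

*The positive scales.* If $\varphi(S)>0$, then $x_e\le\varphi(S)\le mx_e$ for the largest edge $e$ of $\delta S\setminus F_S$. Let $\mathcal B$ be the set of integer powers of two in $\bigcup_e[x_e,2mx_e)$. Then $L=|\mathcal B|+1$ obeys the stated bound. Every $S$ with $\varphi(S)>0$ has a scale $\beta\in\mathcal B$ with $\varphi(S)\le\beta<2\varphi(S)$.

Fix $\beta\in\mathcal B$. Put $\kappa=\beta$ and $\mathcal F=\{S:\varphi(S)\le\beta\}$. There are finitely many certified trees. By Lemma 4, the minimax theorem and (3), some convex combination $H=\sum_j\lambda_j\mathcal T_j$ of them satisfies

$$H(\delta S)\le\alpha_0\,w(\delta S)\le2\alpha_0\beta\qquad\text{for all }S\in\mathcal F.\tag{6}$$

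Let $M_j$ be $\lambda_j$ times the block diagonal matrix formed by the Laplacian of $\mathcal T_j$ and the scalar 1. Sparsification gives a combination $H'=\sum_j\mu_j\mathcal T_j$ of $O(n)$ trees with $\sum_j\mu_j\ge1$ and $H'(\delta S)\le\frac32H(\delta S)$ for all $S$. A second application, to the edges of $H'$, gives a network $H_\beta$ with $O(n)$ edges and
$$H'(\delta S)\le H_\beta(\delta S)\le\tfrac32H'(\delta S)\qquad\text{for all }S.$$

*The list.* Let $\mathcal L$ contain the scenario $F_Z$ for every part $Z$ of every certificate in the retained trees, including the tree of the zero scale. This gives $O(n^3L)$ scenarios.

The first inclusion in (2) is immediate. A vector $b\in R_{\mathcal L}$ is routable in every retained tree. It is then routable in each $H'$, because $\sum_j\mu_j\ge1$, and hence in each $H_\beta$. This is the second inclusion.

For the third, let $b$ be routable in all the networks. If $\varphi(S)=0$, then $b(S)=0$ by the zero scale. Otherwise, at the scale $\beta$ of $S$,
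$$|b(S)|\le H_\beta(\delta S)\le\tfrac94\cdot2\alpha_0\beta\le9\alpha_0\,\varphi(S).$$
Now (1) completes the proof. □

**Corollary 1.** *Suppose that a multi-commodity demand can be routed in every scenario of the list in Theorem 1. Then it can be routed after any $k$ failures with the capacities multiplied by $O(\log^4n)$.*

**Proof.** Fix $S$. Keep only the commodities separated by $S$, direct them all into $S$, and merge them into one demand vector $b$. Then $b\in R_{\mathcal L}$, so the total demand separated by $S$ is at most $\alpha\varphi(S)$. Thus the cut condition holds within the factor $\alpha$ in every scenario. The cut condition guarantees a routing with congestion $O(\log n)$ (Linial, London, & Rabinovich, 1995; Aumann & Rabani, 1998). □

## 4. Computing the scenarios

The family $\mathcal F$ in Section 3.4 may be exponentially large. We now replace it by a family of polynomial size. All data are assumed to be rational.

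A *$\gamma$-oracle* receives a network and two nodes $s$ and $t$. It returns a set containing $s$ but not $t$ whose value $\varphi$ is within a factor $\gamma\ge1$ of the minimum. The integer program of Wood (1993) is a 1-oracle. A polynomial-time oracle with $\gamma=O(k)$ is given by Chuzhoy et al. (2016, Theorem 1.6).

**Theorem 2.** *Given a $\gamma$-oracle, one can compute $L$ networks and polynomially many scenarios that satisfy (2) with $\alpha=O(\gamma^2\log^6n)$. The algorithm is randomized, is always correct, and uses polynomial expected time and polynomially many oracle calls.*

We need the theorem of Räcke (2008) in the following form (see Williamson & Shmoys, 2011, Chapter 15). Given edge weights $w$, one can compute polynomially many trees on $V$ in polynomial time with this property. For a tree edge $a$ with side $X_a$, put $y_a=w(\delta X_a)$. Then, for every $S$, there is one of the trees in which the edges cut by $S$ have total $y$-weight at most $q\,w(\delta S)$, where $q=O(\log n)$.

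The proof guesses subtrees that a cut splits only slightly. Lokshtanov, Saurabh, and Surianarayanan (2020) use a related device.

**Proof.** The zero scale needs only minimum cut computations. Fix $\beta\in\mathcal B$, put $\kappa=3\gamma\beta$ and $\eta=1/(6\gamma q)$, and define $w$ as in Section 3.2.

*The family.* Compute Räcke's trees for $w$. Call a tree edge $a$ *thin* if $y_a<\kappa$, and *thick* otherwise. Put $X_a$ into $\mathcal F$ for every thin edge $a$. By (3), these sets have $\varphi\le\kappa$.

In each tree, fix a closed walk that traverses every edge twice. A *segment* is the node set of a subwalk. There are $O(n^2)$ segments, and each induces a subtree. For each ordered pair $(I,J)$ of disjoint segments, let $s\in I$ and $t\in J$ be the ends of the tree path between them. Modify $G$ in two ways.

- For each thin tree edge $a$ inside $I$ or inside $J$, add $2k$ parallel edges of capacity $\eta y_a/k$ between its ends.
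- Identify the ends of each thick tree edge inside $I$ or inside $J$.

For a cut $T$ of the modified network, let $\pi(T)$ be the $y$-weight of the thin tree edges inside $I$ or $J$ that it cuts. At least $k$ edges of each added bundle survive any scenario. The value $\varphi'(T)$ in the modified network therefore satisfies
$$\varphi(T)+\eta\,\pi(T)\le\varphi'(T)\le\varphi(T)+2\eta\,\pi(T).$$
Call the oracle for $s$ and $t$, and put its answer $T$ into $\mathcal F$ if $\varphi'(T)\le\kappa$. In that case $\varphi(T)\le\kappa$ and $\pi(T)\le6\gamma q\kappa$.

*The network.* The proofs of Lemmas 1 to 3 construct their edge sets and covers explicitly, without evaluating the minimum that defines $\tau$. Each trial in Lemma 4 succeeds with probability at least $1/8$, and success can be checked. For our explicit family, Lemma 4 is thus an algorithm with polynomial expected running time.

It serves as a separation oracle for the following infeasible system in $p$:
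$$p\ge0,\qquad\sum_{S\in\mathcal F}p_S\,w(\delta S)=1,\qquad\sum_{S\in\mathcal F}p_S\,\mathcal T(\delta S)\ge\alpha_0+1\ \text{ for all certified trees }\mathcal T.$$
The ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) finds polynomially many trees for which the system is already infeasible. By duality, a convex combination $H_\beta$ of these trees has $H_\beta(\delta T)\le(\alpha_0+1)\,w(\delta T)$ for all $T\in\mathcal F$, and a linear program finds it. We list the scenarios of their certificates as before.

*The guarantee.* Put $D=H_\beta/(\alpha_0+1)$, viewed as weights on pairs of nodes. It remains to show that
$$D(\delta S)=O(\gamma q^3\kappa)\qquad\text{whenever }\varphi(S)\le\beta.$$
This gives $H_\beta(\delta S)=O(\gamma^2\log^6n)\,\beta$, and (2) follows as in Theorem 1.

By (3), $w(\delta S)\le2\kappa$. Choose a tree in which $S$ cuts $y$-weight at most $2q\kappa$. Then $S$ cuts at most $2q$ thick edges.

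The pairs whose tree path uses a given thin edge $a$ have $D$-weight $D(\delta X_a)\le y_a$. Discard all pairs whose path uses a thin edge cut by $S$. Their total weight is at most $2q\kappa$. If $S$ cuts no thick edge, we are done. Otherwise, deleting the traversals of the cut thick edges from the walk leaves at most $4q$ segments, which cover $V$.

Consider a remaining pair with $u\in S$ and $v\notin S$, and let $I\ni u$ and $J\ni v$ be among these segments. The path from $u$ to $v$ contains a cut thick edge, so $I$ and $J$ are disjoint. Let $s$ and $t$ be as above. The subpath from $u$ to $s$ lies in $I$ and contains no edge cut by $S$, so $s\in S$. Likewise $t\notin S$.

Hence $S$ is a feasible cut in the modified network for $(I,J)$, with
$$\varphi'(S)\le\beta+2\eta\cdot2q\kappa=3\beta.$$
The oracle's answer $T$ therefore belongs to $\mathcal F$.

Every pair in $I\times J$ is either separated by $T$ or has, on its path, a thin edge inside $I$ or $J$ that $T$ cuts. So the $D$-weight of $I\times J$ is at most
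$$D(\delta T)+\pi(T)\le2\kappa+6\gamma q\kappa.$$
Summing over at most $16q^2$ pairs of segments proves the bound. □

## 5. Application to network design

The list does not depend on the demands, so it handles demand uncertainty, as studied without failures by Cacchiani, Jünger, Liers, Lodi, and Schmidt (2016), at no further loss. Let $c_e>0$ be unit capacity costs. Let $\mathcal U$ be a polytope of demand vectors, given by its inequalities or its vertices. The design problem is

$$\min\Big\{\sum_ec_ex_e:\ x\ge0,\ \ x(\delta S\setminus F)\ge\max_{b\in\mathcal U}|b(S)|\ \text{ for all }S\text{ and all scenarios }F\Big\}.\tag{7}$$

**Theorem 3.** *Given a $\gamma$-oracle, one can either prove that (7) is infeasible or find a feasible solution of cost $O(\gamma^2\log^6n)$ times the optimum, in expected polynomial time. In particular, (7) has a randomized polynomial-time $O(k^2\log^6n)$-approximation when $k$ is part of the input.*

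**Proof.** We use the standard method of approximate separation (see Carr & Vempala, 2002). Given $x\ge0$, delete the edges of capacity zero and apply Theorem 2 to each component with at least two nodes. Test the constraint of (7) for $(Z,F_Z)$, for every certificate part $Z$ and for every component $Z$. Each test requires two linear optimizations over $\mathcal U$.

If a test fails, we have a violated constraint. Otherwise we *accept* $x$. In that case $\alpha x$ is feasible, because the proof of (2) uses only these inequalities.

For a cost bound $z$, run the ellipsoid method with this procedure on the constraints of (7) and $\sum_ec_ex_e\le z$. It either accepts a point of cost at most $z$ or proves that no feasible point has cost at most $z$. A finite optimum has polynomial encoding length. Trying $z=0$ and polynomially many powers of two therefore either proves infeasibility or yields an accepted $x$ of cost at most twice the optimum. We return $\alpha x$. □

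When $\mathcal U$ is a single point, (7) is the problem of Matthews et al. (2019) without pre-installed capacities or flow costs, under the scenarios of Section 2. Their experiments take flow costs proportional to capacity costs. If the unit flow cost on each edge is at most $\rho c_e$, then operating a design costs at most $\rho$ times as much as building it. Theorem 3 then holds for the sum of capacity cost and worst-case flow cost, with an additional factor $1+\rho$.

## 6. Conclusions

In undirected networks with free rerouting, resiliency to any number of edge failures has a description of polynomial size that is accurate within a factor $O(\log^3n)$ for all single-commodity demands at once. It can be given as a list of scenarios or as a small family of failure-free networks. With a factor $O(\log^6n)$, computing it requires only exact solutions of two-terminal interdiction problems.

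The results are theoretical, and we have not optimized the constants. The best factor for lists of polynomial size lies between $3/2$ and $O(\log^3n)$ and remains open. We have not treated directed networks, general flow costs, or uncertainty sets that forbid the isolation of a terminal.
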